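\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{On the convergence of fictitious play in $3\times3$ games\\ via the pattern of equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence of fictitious play is usually derived from conditions on the payoff matrices. We ask when it can be read from the list of Nash equilibria (NEs) alone. In a generic $3\times3$ game, each NE is pure, a sink, a saddle or fully mixed, and we call the numbers of NEs of these four kinds the pattern of the game. We prove that continuous-time fictitious play converges unless the pattern is one of seven. Each of the seven patterns occurs together with an attracting cycle on an open set of games, so the classification is exact. In particular, convergence holds in every generic $3\times3$ game whose only NE is pure, and in every generic $3\times3$ coordination game. We also show that these two conclusions fail at the next sizes, $4\times3$ and $4\times4$.
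\end{abstract}

\section{Introduction}

In fictitious play (FP), each player best responds to the empirical distribution of the opponent's past actions \cite{Brown}. The empirical distributions are known to approach Nash equilibrium (NE) in zero-sum games \cite{Robinson}, games with identical interests \cite{MS} and nondegenerate $2\times n$ games \cite{Berger05}. For the continuous-time process (CFP), the list also includes nondegenerate quasi-supermodular games of size $3\times m$ or $4\times4$ \cite{Berger07}. We say that a game has the fictitious play property (FPP) if all its CFP paths converge to NE.

Convergence can fail already in $3\times3$ games. Shapley \cite{Shapley64} found a cycle of six steps, Ostrovski and van Strien \cite{OvS} reported one of eight steps, and more complicated motion appears in \cite{SvSH}. All these games have a fully mixed NE. In larger games, even a very simple set of equilibria gives no protection. Foster and Young \cite{FY} constructed an $8\times8$ coordination game in which discrete-time FP cycles. Viossat \cite{Viossat} constructed symmetric $4\times4$ games with a unique NE, which is strict, and an attracting cycle of the best response dynamics.

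Wu, Mu and Yang \cite{WMY} study $3\times3$ games in which neither player has an internal indifferent point (IIP), that is, a belief at which all three actions are optimal. They divide the partially mixed NEs into sinks and saddles, and organize their analysis by the kinds of NE that the game has. This suggests a question about all $3\times3$ games, with or without IIP:
\begin{quote}
\emph{Suppose we know only how many NEs of each kind a game has. When does this information guarantee convergence?}
\end{quote}

We make three contributions. First, we answer the question completely for generic $3\times3$ games: exactly seven patterns of equilibria allow nonconvergence (Theorem \ref{thm:main}). Second, this gives classes with FPP that are, to our knowledge, new. Among them are the games whose only NE is pure and the coordination games. For the games in which exactly one player has an IIP, left open in \cite{WMY}, exactly two patterns allow cycles. Third, we determine the smallest sizes at which CFP can miss a unique pure NE, or fail in a coordination game. They are $4\times3$ and $4\times4$ (Theorem \ref{thm:higher}).

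The main difficulty is that a nonconvergent path need not be periodic. A given periodic sequence of play can be tested through its linear return map \cite{KS,BP}, and we use this test for our examples. The positive results must exclude all sequences of play at once. The improvement principle of Monderer and Sela \cite{MSela} does not suffice, because our convergent classes contain games with improvement cycles through all six actions. We combine it with estimates on the time spent at each action profile, and show that some action is played for only a finite total time.

Section \ref{sec:pre} fixes the setting. Section \ref{sec:main} states and proves the classification. Section \ref{sec:further} compares it with known classes and treats larger games, and Section \ref{sec:concl} concludes. Two auxiliary lemmas are proved in the appendices.

\section{Preliminary}\label{sec:pre}

\subsection{Games and Nash Equilibrium}

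Let $(A,B)$ be a $3\times3$ bimatrix game. Player A chooses rows and Player B chooses columns. Their strategy simplices are $\Delta_A$ and $\Delta_B$, with vertices $e_i$ and edges $e_ie_j$. We use the linear forms
\[
P_i(y)=(Ay)_i,\qquad Q_j(x)=(x^TB)_j .
\]
The best response region $Z^A_i\subseteq\Delta_B$ is the set where $P_i$ is maximal, and $Z^B_j\subseteq\Delta_A$ is the set where $Q_j$ is maximal. Player A \emph{has an IIP} if $P_1=P_2=P_3$ at some point of $\Delta_B$, and similarly for Player B.

\begin{definition}
The game is \emph{generic} if the entries in each column of $A$ are distinct, the entries in each row of $B$ are distinct, and no IIP lies on the boundary of its simplex.
\end{definition}

Generic games form an open set of full measure. In such a game each player has at most one IIP, since the line through two of them would meet the boundary. The two supports of an NE have the same size, each pair of supports carries at most one NE, and actions outside the support are strictly worse. A fully mixed NE exists exactly when both players have an IIP.

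A \emph{cell} is a pure profile $(i,j)$. A \emph{move} is a change of cell by one player that strictly raises that player's payoff. The following terms are those of \cite{WMY}, expressed through moves.

\begin{definition}
An NE with $2\times2$ support is a \emph{sink} if the four moves within its support form a directed cycle. Otherwise they all point to two opposite cells, and the NE is a \emph{saddle}.
\end{definition}

\begin{lemma}[Index theorem \cite{Shapley74}]\label{lem:index}
In a generic game each NE has an index $\pm1$ that depends only on the payoffs within its support. Pure NEs have index $+1$, and the indices sum to $1$.
\end{lemma}

The same theorem for $2\times2$ games shows that sinks have index $+1$ and saddles have index $-1$.

\subsection{Fictitious Play}

For beliefs $(x(t),y(t))\in\Delta_A\times\Delta_B$, $t\ge1$, put $X=tx$ and $Y=ty$. As in \cite{MSela,KS}, we consider paths on which pure actions are played.

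\begin{definition}\label{def:path}
A \emph{CFP path} is a continuous curve $(x,y)$ with a division of $[1,\infty)$ into intervals, called \emph{stays}, of which only finitely many meet any bounded set. On each stay there is a cell $(i,j)$ such that
\[
\dot X=e_i,\qquad \dot Y=e_j,\qquad y(t)\in Z^A_i,\qquad x(t)\in Z^B_j .
\]
Consecutive stays have different cells.
\end{definition}

In a generic game, the differential inclusion of CFP has a unique solution from almost every initial point, and this solution is a path in the above sense \cite[Section 2.1]{SvSH}. Along a path we write $P_i$ for $P_i(Y(t))$ and $Q_j$ for $Q_j(X(t))$, and call them \emph{scores}. The players always use actions of maximal score.

\begin{lemma}[Improvement principle \cite{MSela}]
In a generic game, when a player switches, the new action is strictly better than the old one against the opponent's actions both just before and just after the switch.
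\end{lemma}

Indeed, the difference of the two scores passes from nonpositive to nonnegative values, and its slopes are nonzero. When both players switch at once, we let A move first and insert a stay of length zero. Every path then becomes a sequence of moves, and no two consecutive stays both have length zero. In the interior of a stay of positive length, the best responses are unique.

\subsection{Nonconvergent Paths}

A \emph{Shapley polygon} is a nonconstant closed orbit of $(x,y)$. It is \emph{attracting} if the paths from all nearby initial points approach it. We use the following form of the spectral test of \cite{KS} and \cite[Theorem 2.7]{BP}. Appendix \ref{app:poly} contains a proof.

\begin{lemma}\label{lem:poly}
In a $3\times3$ game, not necessarily generic, suppose that a round of best response play multiplies all score differences by $\lambda>1$. Suppose that its stays have positive lengths, that each switch is a move, and that at each switch the only tie for a maximal score is between the two actions involved.

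The return map is then a linear map $R$ on the three-dimensional space of score differences that have the initial tie. If the other two eigenvalues of $R$ have modulus less than $\lambda$, the game has an attracting Shapley polygon in the interior of $\Delta_A\times\Delta_B$. The polygon survives small changes of the payoffs, and the addition of actions that are strictly suboptimal along it.
\end{lemma}

\section{Main Results and Methods}\label{sec:main}

\subsection{Equilibrium Pattern and Main Results}

\begin{definition}
The \emph{pattern} of a generic $3\times3$ game is $(p,k,s,f)$, where $p$, $k$, $s$ and $f$ are the numbers of pure NEs, sinks, saddles and fully mixed NEs.
\end{definition}

The pattern is locally constant on generic games. We have $f\in\{0,1\}$, and Lemma \ref{lem:index} gives
\begin{equation}\label{eq:index}
p+k-s\pm f=1 .
\end{equation}

\begin{theorem}\label{thm:main}
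Consider the following seven patterns.
\begin{center}
\begin{tabular}{cl}
\toprule
$(p,k,s,f)$ & Equilibria\\
\midrule
$(0,0,0,1)$ & one fully mixed\\
$(1,0,1,1)$ & one pure, one saddle, one fully mixed\\
$(2,0,2,1)$ & two pure, two saddles, one fully mixed\\
$(0,1,0,0)$ & one sink\\
$(1,1,1,0)$ & one pure, one sink, one saddle\\
$(0,2,0,1)$ & two sinks, one fully mixed\\
$(1,1,0,1)$ & one pure, one sink, one fully mixed\\
\bottomrule
\end{tabular}
\end{center}
\begin{enumerate}
\item In a generic $3\times3$ game with any other pattern, every CFP path converges to an NE.
\item For each of the seven patterns, there is a nonempty open set of games with that pattern and with an attracting Shapley polygon.
\end{enumerate}
\end{theorem}

Following \cite{FY}, an $n\times n$ game is a \emph{coordination game} if it has $n$ strict pure NEs.

\begin{corollary}\label{cor}
A generic $3\times3$ game has FPP in each of the following cases:
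\begin{enumerate}
\item it has neither a sink nor a fully mixed NE, for instance because its only NE is pure;
\item it is a coordination game;
\item it has two NEs of the same kind and no fully mixed NE.
\end{enumerate}
\end{corollary}

In Sections \ref{sec:tools}--\ref{sec:multi}, all games are generic and of size $3\times3$.

\subsection{Persistent Paths and Best Response Regions}\label{sec:tools}

\begin{definition}
A path is \emph{persistent} if each of the six actions is played for an infinite total time.
\end{definition}

\begin{lemma}\label{lem:reduce}
A path that is not persistent converges to an NE.
\end{lemma}

This is a variant of Berger's theorem on $2\times n$ games \cite{Berger05}. The discarded action still affects the scores and may be played infinitely often, so we give a proof in Appendix \ref{app:reduce}.

It remains to exclude persistent paths. Such a path enters and leaves every row and column infinitely often. It never visits a pure NE, since no move leaves one. If a persistent path exists, all best response regions have nonempty interior. We freely discard an initial segment of the path.

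The next lemma is stated for Player A and holds equally for Player B.

\begin{lemma}\label{lem:regions}
Suppose that the three regions $Z^A_i$ have nonempty interior.
\begin{enumerate}
\item If A has an IIP, the regions divide the boundary of $\Delta_B$ into three arcs. In particular, two regions have exactly one common point on this boundary.
\item If A has no IIP, the rows can be named $-,0,+$ so that the forms $u_\pm=P_\pm-P_0$ are never both nonnegative on $\Delta_B$.
\end{enumerate}
In both cases every region meets the boundary of $\Delta_B$.
\end{lemma}

\begin{proof}
In the first case the regions are cut out by three convex sectors with apex at the IIP. In the second case, $A\Delta_B$ misses the line spanned by $(1,1,1)$. By separation there is $w$ with $\sum_iw_i=0$ and $w^TAy>0$ on $\Delta_B$. If $w$ had only one negative entry, that row would never be a best response. So $w$ has two negative entries and one positive entry. Name the row of the positive entry $0$. Then $|w_-|u_-+|w_+|u_+<0$ on $\Delta_B$. It follows that the regions $Z^A_\pm=\{u_\pm\ge0\}$ are disjoint and that each contains a vertex. Since the boundary is connected, $Z^A_0$ meets it too.
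\end{proof}

In the second case we call $0$ the \emph{middle} action. It is the only action whose region meets both other regions, and it is never the worst reply to a pure action. A path never switches directly between $-$ and $+$.

\begin{lemma}\label{lem:orient}
A game with a fully mixed NE does not have both a sink and a saddle. If in addition $B=A^T$, it has no sink.
\end{lemma}

\begin{proof}
Each player has a unique IIP. So the two score differences are affine coordinates centered at it, and all regions have nonempty interior. Traverse each boundary in the order $e_1,e_2,e_3$. Put $\omega_A=1$ if A's arcs appear in the cyclic order $1,2,3$, and $\omega_A=-1$ otherwise. Define $\omega_B$ likewise.

Take an NE $(x,y)$ with support $\{i,i+1\}\times\{j,j+1\}$, with indices modulo $3$. On the way from $e_j$ to $e_{j+1}$, A's best response changes at $y$ from $i$ to $i+1$ if $\omega_A=1$, and from $i+1$ to $i$ otherwise. The corresponding statement holds for B. Hence the NE is a saddle exactly when $\omega_A=\omega_B$.
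\end{proof}

The last tool uses the closed quadrilaterals formed by the scores in a cyclic $2\times2$ game; compare \cite[Proposition 2.2]{SvSH}.

\begin{lemma}\label{lem:loop}
Suppose that a path makes in succession four moves $c_0\to c_1\to c_2\to c_3\to c_0$ around a $2\times2$ subgame. Let $(x^*,y^*)$ be the mixed equilibrium of this subgame. If the third column is strictly worse than the other two against $x^*$, the next move is not to that column. The same holds for rows. In particular, a path that goes once around the support of a sink stays in that support forever.
\end{lemma}

\begin{proof}
Let $u$ and $v$ be the score differences of A and B within the subgame. Choose their signs so that, with positive constants $a,a',b,b'$, the slope of $u$ is $a$ when $v>0$ and $-a'$ when $v<0$, while the slope of $v$ is $-b$ when $u>0$ and $b'$ when $u<0$. Then
\[
\max(av,-a'v)+\max(bu,-b'u)
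\]
is constant in all four cells.

Let $t_0$ be the time of the first move. Prolong the last stay in $c_0$, ignoring the third actions, until the time $t_1>t_0$ at which the move to $c_1$ is due. By the conservation law, $(u,v)$ has the same value at $t_0$ and $t_1$. Thus $X(t_1)-X(t_0)$ is a positive multiple of $x^*$.

Let $g$ be the score of the third column minus that of the column of $c_0$. We obtain $g(t_1)<g(t_0)\le0$. A move to the third column would require $g$ to increase in $c_0$ and to reach zero by time $t_1$, which is impossible.
\end{proof}

\subsection{Proof of Main Results, Part I: Games Whose Only NE Is Pure}

\begin{proposition}\label{prop:unique}
A game whose only NE is pure has no persistent path.
\end{proposition}

\begin{proof}
Suppose that there is a persistent path. Since there is no fully mixed NE, some player, say A, has no IIP. Name the rows $-,0,+$ as in Lemma \ref{lem:regions}. The \emph{type} of a column is A's best response to it. There is a column of type $+$ and a column of type $-$. Uniqueness of the NE has the following consequence.
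\begin{quote}
$(*)$ On the edge $e_0e_+$ of $\Delta_A$, either all best responses of B have type $+$ or none has. The same holds with $-$ in place of $+$.
\end{quote}
Otherwise some point of the edge would have two best responses, exactly one of them of type $+$. A mixture of the two satisfies $u_+=0$, hence $u_-<0$, and this gives a mixed NE.

\paragraph{Case 1: the NE is not in the middle row.}
Let it be $(+,3)$. Row $+$ must be entered in another column, say $2$. So column $2$ has type $+$ and column $1$ has type $-$. Row $+$ is entered only at $(+,2)$ and left only from $(+,1)$, which gives $b_{+3}>b_{+1}>b_{+2}$.

By $(*)$, the best response to $e_0$ has type $+$, and column $1$ is a best response nowhere on $e_0e_+\cup e_0e_-$. By Lemma \ref{lem:regions}, it is a best response somewhere on $e_-e_+$, so $b_{-1}>b_{-3}$. Since column $1$ is not best in row $-$, column $3$ is worst there.

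Hence column $3$ is entered only at $(0,3)$. A's only move from this cell leads to the NE, so B must be able to move on. Column $3$ is therefore ranked second in row $0$, and $b_{02}>b_{03}>b_{01}$.

Inside a stay at $(0,3)$ we have $Q_3>Q_1$ and $u_-<0$. While these inequalities hold, only rows $0,+$ and columns $2,3$ are played, so $Q_3-Q_1$ increases and $u_-$ decreases. The inequalities thus hold forever, contrary to persistence.

\paragraph{Case 2: the NE is in the middle row.}
Let it be $(0,3)$, and let columns $1$ and $2$ have types $-$ and $+$. Put $v_j=Q_j-Q_3$ for $j=1,2$, so that $v_j(e_0)<0$. By $(*)$,
\begin{equation}\label{eq:never}
Z^B_1\cap e_0e_-=\emptyset,\qquad Z^B_2\cap e_0e_+=\emptyset .
\end{equation}

Any switch of A in column $3$ leads to the NE. So each visit to column $3$ is a single stay, in a row where B ranks column $3$ second. We call it a \emph{passage}. By \eqref{eq:never}, a passage in row $-$ leads from column $1$ to column $2$, and a passage in row $+$ leads from column $2$ to column $1$.

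By symmetry, assume that there are infinitely many passages in row $-$. Then $v_2(e_-)>0>v_1(e_-)$. Column $1$ is not dominated by column $3$, so $v_1(e_+)>0$. By \eqref{eq:never}, column $1$ is then the best response to row $+$.

A \emph{$j$-phase}, for $j=1,2$, is a maximal run of stays in column $j$. The two kinds of phase alternate, possibly separated by passages. A $2$-phase begins in row $-$ or $0$, and A moves in the direction $-,0,+$. A $1$-phase begins in row $+$ or $0$, and A moves in the opposite direction. We measure how far a phase extends into the outer rows, relative to the time needed to cross row $0$.

\medskip\noindent\emph{Step 1: ratios shrink between phases.}
At the point of the edge $e_1e_2$ of $\Delta_B$ where $u_-=0$, we have $u_+<0$. This says that
\[
\kappa:=\frac{u_-(e_1)\,u_+(e_2)}{u_-(e_2)\,u_+(e_1)}\in(0,1).
\]
For $j=1,2$ define
\[
T_j=-\frac{u_-}{|u_-(e_j)|}-\frac{u_+}{|u_+(e_j)|},
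\qquad
r_j^{\pm}=\frac{\max(u_\pm,0)}{|u_\pm(e_j)|\,T_j}.
\]
The linear form $T_j$ vanishes at $e_j$ and is positive at the other two vertices. So it is positive once column $3$ has been played, and it is constant during a $j$-phase. It equals the time needed to cross row $0$ in that phase.

The \emph{initial ratio} of a $2$-phase is $r_2^-$ at its start, and its \emph{final ratio} is $r_2^+$ at its end. For a $1$-phase we use $r_1^+$ and $r_1^-$, respectively. Suppose that a $2$-phase has initial ratio $r$ and has reached row $+$. In coordinates $(-,0,+)$, the increment of $X$ since its start is then
\begin{equation}\label{eq:incr}
T_2\cdot(r,\,\vartheta,\,r_2^+),
\end{equation}
where $\vartheta=1$ if the phase began in row $-$, and $r=0$, $\vartheta\le1$ if it began in row $0$. The symmetric formula holds for $1$-phases.

When $u_->0$, we have $r_j^-=u_-/(M_j-u_-)$ with $M_j=|u_+|\,|u_-(e_j)|/|u_+(e_j)|$. Since $M_1=\kappa M_2$, it follows that $r_2^-\le\kappa r_1^-$. Symmetrically, $r_1^+\le\kappa r_2^+$. During a passage both $u_-$ and $u_+$ decrease, so none of the four ratios increases. Hence
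\begin{equation}\label{eq:turn}
\text{initial ratio of a phase}\ \le\ \kappa\cdot(\text{final ratio of the preceding phase}).
\end{equation}

\medskip\noindent\emph{Step 2: comparison within a phase.}
Call $\xi=(\xi_-,1,\xi_+)$ \emph{admissible} if $\xi_\pm>0$ and $v_1(\xi)=v_2(\xi)\le0$. For such $\xi$, we claim that a $2$-phase with initial ratio less than $\xi_-$ has final ratio less than $\xi_+$.

Otherwise $r_2^+=\xi_+$ at some time of the phase. By \eqref{eq:incr}, the increment of $X$ up to that time is $T_2(\xi-\delta e_--\delta'e_0)$. Here $\delta>0$ and $\delta'\ge0$, and $\delta'=0$ unless the phase began in row $0$. Let $l$ be the column that B left at the start of the phase, and put $g=Q_2-Q_l$. Then $g$ vanishes at the start, $g(\xi)\le0$ and $g(e_-)>0$. If the phase began in row $0$, the improvement principle also gives $g(e_0)>0$. So $g<0$ at the chosen time, although column $2$ is being played. This proves the claim.

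In the same way, a $1$-phase with initial ratio less than $\xi_+$ has final ratio less than $\xi_-$. Let $r_n$ be the initial ratio of the $n$th $2$-phase. Together with \eqref{eq:turn}, we obtain for every admissible $\xi$
\begin{equation}\label{eq:step}
r_n<\xi_-\quad\Longrightarrow\quad r_{n+1}<\kappa\,\xi_- .
\end{equation}

\medskip\noindent\emph{Step 3: small ratios are impossible.}
The form $v_1-v_2$ is negative at $e_-$ and positive at $e_+$. So the points $(\xi_-,1,\xi_+)\ge0$ with $v_1=v_2$ form a half-line along which both $\xi_-$ and $\xi_+$ increase. Parametrize it by $\xi_-\ge\underline r$. At its endpoint one of $\xi_\pm$ vanishes, so $v_1=v_2<0$ there by \eqref{eq:never}. Let $\bar r>\underline r$ be the parameter at which $v_1$ vanishes, with $\bar r=\infty$ if there is none. All points with $\underline r<\xi_-\le\bar r$ are admissible.

Put $r_*=|v_2(e_0)|/v_2(e_-)$. At $(r_*,1,0)$ we have $v_2=0>v_1$, and therefore $r_*>\underline r$.

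A $2$-phase that follows a passage starts with $v_1\le v_2=0$. It cannot switch to column $1$ before reaching row $+$. If it did, its increment would satisfy $v_1\ge v_2\ge0$ and be a positive multiple of a point of $e_0e_-$, contrary to \eqref{eq:never}. So it reaches row $+$. At that moment $v_2\ge0$, which by \eqref{eq:incr} means $r_n\ge r_*$. Thus $r_n\ge r_*$ for infinitely many $n$.

If $r_n<\bar r$ for some $n$, then \eqref{eq:step} gives $r_{n+1}\le\kappa\max(r_n,\underline r)<\bar r$. By iteration, $\limsup r_n\le\underline r<r_*$, a contradiction. Hence $\bar r$ is finite and $r_n\ge\bar r$ for all $n$.

\medskip\noindent\emph{Step 4: large ratios are impossible.}
Let $\bar\xi$ be the point of the half-line with $\bar\xi_-=\bar r$, so that $v_1(\bar\xi)=v_2(\bar\xi)=0$. Every $1$-phase has initial ratio at least $\bar\xi_+$. Otherwise Step 2 and \eqref{eq:turn} would make the next $r_n$ less than $\bar r$. By \eqref{eq:turn}, the final ratios of $1$-phases and $2$-phases are then at least $\bar\xi_-$ and $\bar\xi_+$, respectively. So by \eqref{eq:incr}, the increment of $X$ over any phase is a multiple of $\bar\xi$ plus a nonnegative combination of $e_-$ and $e_+$.

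Some convex combination of $v_1$ and $v_2$ vanishes at $e_-$. It also vanishes at $\bar\xi$ and is negative at $e_0$, so it is positive at $e_+$. Slightly raising the weight of $v_2$ gives a convex combination $\ell$ with
\[
\ell(\bar\xi)=0,\qquad \ell(e_-)>0,\qquad \ell(e_+)>0 .
\]
The net change of $\ell(X)$ over each phase is nonnegative. During passages, $\ell(X)$ increases at a rate bounded away from zero. But $\ell(X)\le0$ during every passage, since column $3$ is then optimal. So the passages have finite total length, contrary to persistence.
\end{proof}

\subsection{Proof of Main Results, Part II: Games with Multiple NEs}\label{sec:multi}

Distinct pure NEs lie in distinct rows and columns, so we may place them on the diagonal.

\begin{proposition}\label{prop:three}
A game with three pure NEs has no persistent path.
\end{proposition}

\begin{proof}
A persistent path remains in the six off-diagonal cells. Each of these has two off-diagonal neighbors, and a move cannot be reversed. So the path runs around this hexagon in one direction. Let $t_n$ be the length of its $n$th stay.

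At the start of stay $n$, one player switches from an action $\alpha$ to an action $\beta$. Let $\gamma$ be the third label. In stays $n,\dots,n+5$, this player uses $\beta,\beta,\gamma,\gamma,\alpha,\alpha$, and the opponent uses $\gamma,\alpha,\alpha,\beta,\beta,\gamma$. Consider the score of $\beta$ minus the score of $\alpha$. After rescaling, its slopes in these stays are
\[
\rho_n,\ -1,\ -1,\ \sigma_n,\ \sigma_n,\ \rho_n,
\]
where $\rho_n$ and $\sigma_n$ are positive and have period $6$ in $n$. The difference vanishes at the start of stays $n$ and $n+6$, and it is nonnegative at the end of stay $n+1$. Therefore
\begin{equation}\label{eq:hex}
t_{n+1}\le\rho_nt_n,\qquad \sigma_n(t_{n+3}+t_{n+4})+\rho_nt_{n+5}\le t_{n+2}.
\end{equation}

If $\rho_1\cdots\rho_6<1$, the first inequality shows that $\sum t_n<\infty$. Otherwise $\rho_n\rho_{n+3}\ge1$ for all $n$ in some residue class modulo $6$. The two inequalities give $(\rho_n+\sigma_n/\rho_{n+4})\,t_{n+5}\le t_{n+2}$. Applying this at $n$ and $n+3$ yields $t_{n+8}\le\theta t_{n+2}$ on that class, with a constant $\theta<1$. The first inequality in \eqref{eq:hex} then gives $\sum t_n<\infty$ again. This contradicts Definition \ref{def:path}.
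\end{proof}

\begin{proposition}\label{prop:two}
If a game with at least two pure NEs has a persistent path, its pattern is $(2,0,2,1)$.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:three}, we may assume that the pure NEs are exactly $(1,1)$ and $(2,2)$.

We first show that row $3$ is a best response nowhere on the edge $e_1e_2$ of $\Delta_B$. Suppose that it is. Then $a_{11}>a_{31}>a_{21}$ and $a_{22}>a_{32}>a_{12}$. Exchanging the labels $1,2$ for both players if necessary, assume $a_{13}>a_{23}$. Row $2$ can be entered only in column $3$, so $a_{13}>a_{23}>a_{33}$.

The difference $q=Q_1-Q_2$ increases in row $1$ and decreases in row $2$. Whenever row $1$ is played, we have $q\le0$. Otherwise the cell would be $(1,3)$, the difference would remain positive, and the only possible exit would be to $(1,1)$.

Now $q$ changes sign infinitely often, and it can become positive only in row $3$. So it increases in row $3$ and decreases only in row $2$. Hence $q<0$ at some time inside a stay in row $2$, and at that time $P_2>P_3$. Until the next entry into row $3$ we have $q\le0$. So no time is spent in column $1$, and $P_2-P_3$ increases. Thus row $3$ is never entered again, a contradiction.

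It follows that $Z^A_1$ and $Z^A_2$ meet on $e_1e_2$. Suppose that A has no IIP. The middle row is then $1$ or $2$, say $1$. The region $Z^A_3$ contains a vertex, which must be $e_3$. Row $2$ can be entered only from row $1$, in a column $j$ with $e_j\in Z^A_2$. This forces a visit to $(2,2)$, a contradiction. So A has an IIP.

The same arguments apply to B. Thus $f=1$, and $\{1,2\}\times\{1,2\}$ carries a saddle. Lemma \ref{lem:orient} gives $k=0$, and \eqref{eq:index} gives $s=2$.
\end{proof}

\begin{proposition}\label{prop:sinks}
A game with at least two sinks and no fully mixed NE has no persistent path.
\end{proposition}

\begin{proof}
Two sinks cannot use the same pair of rows $i,i'$. If they did, they would share a column $j$, and their first components would be the two endpoints of $Z^B_j\cap e_ie_{i'}$. One cycle would then require $a_{ij}>a_{i'j}$ and the other $a_{ij}<a_{i'j}$. The same holds for columns. So we may take the supports to be $\{1,3\}\times\{1,3\}$ and $\{2,3\}\times\{2,3\}$, and we call these the first and second sink. Suppose that there is a persistent path. We write $\succ$ for a player's ranking of replies.

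\paragraph{Case 1: different players move out of $(3,3)$ in the two cycles.}
We may take the cycles to be
\[
(3,3)\to(1,3)\to(1,1)\to(3,1)\to(3,3),\qquad
(3,3)\to(3,2)\to(2,2)\to(2,3)\to(3,3).
\]
This configuration is symmetric under exchanging the players together with the labels $1,2$.

In column $3$, A ranks $1\succ3\succ2$. Row $1$ is worse than row $3$ at the second sink, so in column $2$ A ranks $2\succ3\succ1$. From $e_3$ to $e_2$ in $\Delta_B$, the best responses are $1,3,2$ in this order. Hence $Z^A_1$ and $Z^A_3$ meet on $e_2e_3$. They also meet at the first sink, on $e_1e_3$. By Lemma \ref{lem:regions}, A has no IIP, and the middle row is $3$. By symmetry, B's middle column is $3$, and B ranks $1\succ3\succ2$ in row $1$.

Row $1$ can now be entered only by $(3,3)\to(1,3)$, and the next cells must be $(1,1)$ and $(3,1)$. By Lemma \ref{lem:loop}, a persistent path cannot continue to $(3,3)$. So it moves to $(2,1)$, and $a_{21}>a_{31}>a_{11}$. By symmetry, $b_{21}>b_{23}>b_{22}$. The visited cell $(2,1)$ is thus a pure NE, a contradiction.

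\paragraph{Case 2: the same player, say A, moves out of $(3,3)$ in both cycles.}
The cycles are $(3,3)\to(l,3)\to(l,l)\to(3,l)\to(3,3)$ for $l=1,2$. The region $Z^A_3$ meets both other regions, but row $3$ is worst in column $3$. So A has no middle row, and hence has an IIP. Therefore B has none, and B's middle column is $3$. It follows that B ranks $1\succ3\succ2$ in row $1$ and $2\succ3\succ1$ in row $2$. In row $3$, column $3$ is best.

We may assume that A ranks $1\succ2\succ3$ in column $3$. Row $2$ is worse than row $3$ at the first sink, so row $3$ is best in column $1$. Row $1$ is worse than row $2$ at the second sink, so A ranks $3\succ2\succ1$ in column $2$. In particular, no move enters $(1,2)$.

Column $2$ can be entered only by $(2,3)\to(2,2)$, and the next cells must be $(3,2)$ and $(3,3)$. By Lemma \ref{lem:loop}, the cell before $(2,3)$ was not $(3,3)$, so it was $(2,1)$. Tracing back with the rankings above, the path contains
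\[
c\to(1,3)\to(1,1)\to(2,1)\to(2,3)\to(2,2),\qquad c\in\{(2,3),(3,3)\}.
\]

If $c=(2,3)$, the first four moves go around the subgame $\{1,2\}\times\{1,3\}$. Columns $1$ and $3$ tie at its mixed equilibrium, so column $2$ is strictly worse there by Lemma \ref{lem:regions}. The last move then contradicts Lemma \ref{lem:loop}.

If $c=(3,3)$, choose $\theta\in(0,1)$ so that $g=P_2-\theta P_1-(1-\theta)P_3$ is constant in column $3$. This form is negative at the first sink, so it strictly decreases in column $1$. We have $g\le0$ on entering $(1,3)$, and $g=(1-\theta)(P_1-P_3)\ge0$ on leaving $(1,1)$. So the stay in $(1,1)$ has length zero, and $P_1=P_3$ at that time. Since $P_1-P_3$ increases from zero in $(1,3)$, that stay has length zero too. This is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
A path that does not converge to an NE is persistent by Lemma \ref{lem:reduce}. If $p\ge2$, Proposition \ref{prop:two} gives the pattern $(2,0,2,1)$. Let $p\le1$.

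If $f=0$, then $k\le1$ by Proposition \ref{prop:sinks}, and $s=p+k-1$ by \eqref{eq:index}. Proposition \ref{prop:unique} excludes $(1,0,0,0)$. This leaves $(0,1,0,0)$ and $(1,1,1,0)$.

If $f=1$ and $k=0$, then \eqref{eq:index} gives $s=p$, so the pattern is $(0,0,0,1)$ or $(1,0,1,1)$. If $f=1$ and $k\ge1$, then $s=0$ by Lemma \ref{lem:orient} and $p+k=2$ by \eqref{eq:index}. The pattern is then $(0,2,0,1)$ or $(1,1,0,1)$.
\end{proof}

\subsection{Proof of Main Results, Part III: The Seven Exceptional Patterns}

We construct two attracting polygons in games that lie on the borders between patterns. Perturbing these games produces all seven patterns. The first polygon has six steps like Shapley's, and the second has eight like that of \cite{OvS}. The tables give the scores at the end of each stay. Since scores are linear on stays, the best response conditions can be checked from these values.

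\begin{example}\label{ex:hex}
Let
\[
A=\begin{bmatrix}\epsilon_1&0&0\\-231&\epsilon_2&126\\0&-7&11\end{bmatrix},\qquad B=A^T .
\]
\end{example}

First take $\epsilon_1=\epsilon_2=0$, so that $P_1=Q_1=0$.
\begin{center}
\begin{tabular}{crrrrr}
\toprule
Cell & Length & $P_2$ & $P_3$ & $Q_2$ & $Q_3$\\
\midrule
start & & $504$ & $42$ & $-126$ & $0$\\
$(2,1)$ & $2$ & $42$ & $42$ & $-126$ & $-14$\\
$(3,1)$ & $1$ & $-189$ & $42$ & $0$ & $-3$\\
$(3,2)$ & $6$ & $-189$ & $0$ & $756$ & $63$\\
\bottomrule
\end{tabular}
\end{center}
The last line is $3/2$ times the first, with the players exchanged. So play continues through $(1,2),(1,3),(2,3)$ and completes a round with $\lambda=9/4$.

From the state $(231a+7c,\,7c,\,-126b,\,0)$, the three stays have lengths $a,b,c$. They end at $(7c-231b,\,0,\,126c,\,-7a+11b+11c)$. Hence in the coordinates $(a,b,c)$ the return map is $R=S^2$, where
\[
S=\begin{bmatrix}1/33&-1/21&115/231\\0&11/6&-1/18\\-1&11/7&11/7\end{bmatrix},
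\qquad
\det(\zeta I-S)=\Big(\zeta-\frac32\Big)\Big(\zeta^2-\frac{149}{77}\zeta+\frac23\Big).
\]
The quadratic factor is positive at $0$, negative at $1$, and equal to $13/924$ at $3/2$. So its roots lie in $(0,3/2)$, and Lemma \ref{lem:poly} applies.

Now take $\epsilon_1,\epsilon_2$ small and nonzero. The game is generic and keeps its attracting polygon. Both players have an IIP near $(42,121,77)/240$, so $f=1$, and $k=0$ by Lemma \ref{lem:orient}. The pure NEs are exactly the cells $(i,i)$, $i=1,2$, with $\epsilon_i>0$. By Theorem \ref{thm:main}(1), the choices of signs give the patterns $(0,0,0,1)$, $(1,0,1,1)$ and $(2,0,2,1)$.

\begin{example}\label{ex:oct}
For $\sigma\in\{1,8\}$, let
\[
A=\begin{bmatrix}-36&27&7\\0&0&0\\36\sigma&-36\sigma&\sigma\end{bmatrix},\qquad
B=\begin{bmatrix}8&0&-8\\-16&0&8\\-1&0&1+\epsilon\end{bmatrix}.
\]
\end{example}

Here $P_2=Q_2=0$. For $\epsilon=0$, the following round has $\lambda=8$.
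\begin{center}
\begin{tabular}{crrrrr}
\toprule
Cell & Length & $P_1$ & $P_3/\sigma$ & $Q_1$ & $Q_3$\\
\midrule
start & & $360$ & $-396$ & $0$ & $-88$\\
$(1,1)$ & $10$ & $0$ & $-36$ & $80$ & $-168$\\
$(2,1)$ & $1$ & $-36$ & $0$ & $64$ & $-160$\\
$(3,1)$ & $64$ & $-2340$ & $2304$ & $0$ & $-96$\\
$(3,2)$ & $64$ & $-612$ & $0$ & $-64$ & $-32$\\
$(2,2)$ & $4$ & $-504$ & $-144$ & $-128$ & $0$\\
$(2,3)$ & $72$ & $0$ & $-72$ & $-1280$ & $576$\\
$(1,3)$ & $72$ & $504$ & $0$ & $-704$ & $0$\\
$(1,2)$ & $88$ & $2880$ & $-3168$ & $0$ & $-704$\\
\bottomrule
\end{tabular}
\end{center}
From the state $(36a,\,-36(a+b),\,0,\,-8c)$, the lengths of the stays are
\begin{gather*}
t_1=a,\qquad t_2=b,\qquad t_3=t_4=8a-16b,\qquad t_5=-a+3b+c,\\
t_6=t_7=\tfrac17(99a-189b-27c),\qquad t_8=a-2b+2t_5+t_6 .
\end{gather*}
The next round has $36a'=7t_6+27t_8$, $a'+b'=t_5+t_8-t_6/18$ and $c'=t_8$. Thus
\[
R=\frac1{28}\begin{bmatrix}353&-630&-60\\-35&112&42\\368&-644&-52\end{bmatrix},
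\qquad
\det(\zeta I-R)=(\zeta-8)\Big(\zeta^2-\frac{27}4\zeta+\frac18\Big).
\]
The roots of the quadratic factor lie in $(0,27/4)$, so Lemma \ref{lem:poly} applies.

For small $\epsilon\ne0$, the game is generic and keeps its attracting polygon. It has the sink $x=(2,1,0)/3$, $y=(3,4,0)/7$. Player A has the IIP $(31,32,36)/99$. The three forms $Q_j$ agree exactly on the multiples of $(1+2\epsilon,\epsilon,8)$, so $f=1$ if and only if $\epsilon>0$. There is no pure NE for $\sigma=1$, and $(3,3)$ is the only one for $\sigma=8$. Theorem \ref{thm:main}(1) now determines the patterns:
\begin{center}
\begin{tabular}{ccc}
\toprule
 & $\epsilon<0$ & $\epsilon>0$\\
\midrule
$\sigma=1$ & $(0,1,0,0)$ & $(0,2,0,1)$\\
$\sigma=8$ & $(1,1,1,0)$ & $(1,1,0,1)$\\
\bottomrule
\end{tabular}
\end{center}

In all seven cases, both the pattern and the attracting polygon survive small changes of the payoffs. This proves Theorem \ref{thm:main}(2). \qed

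\section{Further Discussion}\label{sec:further}

\subsection{Comparison}

The main theorem of \cite{WMY} asserts convergence when neither player has an IIP. We neither use that theorem nor reprove it in full. Our arguments work with the scores instead of the planar projection of \cite{WMY}, for the following reason. A central projection has the form $\tilde x=l(x)/m(x)$ with linear forms $l$ and $m$. It transforms $\dot x=e_i-x$ into
\[
\dot{\tilde x}=\frac{m(e_i)}{m(x)}\,(\tilde e_i-\tilde x).
\]
The factor $m(e_i)/m(x)$ is absent from equation (9) of \cite{WMY}. In general it differs between the two players, so it affects which of them switches first.

For games in which exactly one player has an IIP, there is no fully mixed NE. By Theorem \ref{thm:main}, such a generic game has FPP unless its pattern is $(0,1,0,0)$ or $(1,1,1,0)$. Example \ref{ex:oct} with $\epsilon<0$ shows that both exceptions occur within this class.

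The next example separates Corollary \ref{cor} from several earlier classes.

\begin{example}
Let
\[
A=\begin{bmatrix}1&-2&-1\\0&0&0\\-2&1&-2\end{bmatrix},\qquad
B=\begin{bmatrix}-1&2&0\\-1&-2&0\\2&-1&0\end{bmatrix}.
\]
\end{example}

Since $P_1+P_3<2P_2$, every NE has $x_3=0$ or $x_1=0$. In the first case $y_1=0$, and in the second $y_2=0$. Both lead to $x=e_2$, so $(2,3)$ is the only NE. This game and all nearby games therefore have FPP.

Player B has the IIP $(5,3,4)/12$, so the game is outside the class of \cite{WMY}. Every action is the unique best response to some pure action, so none is dominated. Finally, the cycle of moves $(1,1)\to(1,2)\to(3,2)\to(3,1)\to(1,1)$ rules out an ordinal potential. It also rules out quasi-supermodularity under every ordering of the actions, because in a cyclic $2\times2$ subgame one player's best response is decreasing.

\subsection{Higher-dimensional Games}

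By Corollary \ref{cor} and \cite{Berger05}, a unique pure NE generically guarantees FPP in $3\times3$ and $2\times n$ games. Generic coordination games have FPP up to size $3\times3$. Both size bounds are exact. We use the device from \cite{Viossat} of adding an action that changes the equilibria but is never optimal along the polygon.

\begin{theorem}\label{thm:higher}
An attracting Shapley polygon exists on
\begin{enumerate}
\item a nonempty open set of $4\times3$ games whose only NE is pure and strict;
\item a nonempty open set of $4\times4$ coordination games.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Take Example \ref{ex:oct} with $\sigma=1$ and small $\epsilon<0$. Add the fourth row $(37,1,-200)$ to $A$ and the fourth row $(8,0,-8)$ to $B$.

For $\epsilon=0$, the polygon enters column $3$ when $Y$ is a positive multiple of $(600,632,144)$; see \eqref{eq:start}. There $P_4<0$. Since $P_4$ decreases in column $3$ and increases in the other columns, $P_4<0=P_2$ along the whole polygon. So Lemma \ref{lem:poly} applies, also for small $\epsilon$.

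We have $Q_1+Q_3=-8x_2+\epsilon x_3$. If columns $1$ and $3$ were both best responses, this would force $x_2=x_3=0$, and then $Q_1>Q_3$. So in any NE, $y$ lies on $e_1e_2$ or $e_2e_3$. Rows $2$ and $3$ are strictly worse than row $4$ on the first edge, and strictly worse than row $1$ on the second. Hence $x_2=x_3=0$, which gives $y=e_1$ and then $x=e_4$. The only NE is $(4,1)$, and it is strict. The disjointness of $Z^B_1$ and $Z^B_3$ and the strict comparisons above all survive small changes of the payoffs.

(2) For small $\epsilon>0$ and large $K$, let
\[
A=\begin{bmatrix}\epsilon&0&0&0\\-231&\epsilon&126&0\\0&-7&11&1\\-K&-K&127&0\end{bmatrix},\qquad B=A^T .
\]
The cells $(1,1)$, $(2,2)$, $(3,4)$ and $(4,3)$ are strict NEs. The polygon of Example \ref{ex:hex} gives positive weight to each of the first three actions. So for large $K$ the fourth actions are strictly suboptimal along it, and Lemma \ref{lem:poly} completes the proof.
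\end{proof}

\section{Conclusions}\label{sec:concl}

We have determined exactly which patterns of equilibria guarantee convergence of CFP in generic $3\times3$ games. A nonconvergent path requires a sink or a fully mixed NE. A cycle can coexist with two pure NEs, but not with three. The guarantees for a unique pure NE and for coordination games fail at the next sizes.

Our positive results concern continuous-time paths with finitely many switches in bounded time. We have not proved them for discrete-time FP, or for the exceptional solutions of the differential inclusion that move along sets where both players are indifferent. It would be natural to ask whether the same seven patterns remain the only exceptions there. Another problem is to find the corresponding list for $3\times m$ games, where Theorem \ref{thm:higher} shows that it is longer.

\appendix

\section{Proof of Lemma \ref{lem:poly}}\label{app:poly}

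Let the round have cells $(i_n,j_n)$ and lengths $t_n$, and let $w$ be its initial vector of score differences. Put
\begin{equation}\label{eq:start}
X_0=\frac1{\lambda-1}\sum_nt_ne_{i_n},\qquad Y_0=\frac1{\lambda-1}\sum_nt_ne_{j_n}.
\end{equation}
These vectors have equal coordinate sums. The round adds $(\lambda-1)w$ to the score differences, so $(X_0,Y_0)$ has score differences $w$. The round multiplies $(X_0,Y_0)$ by $\lambda$, and after normalization we obtain a Shapley polygon. Here, as in both examples, a round means one that uses all six actions, so the polygon is interior.

For a fixed sequence of cells, the length of each stay is linear in the initial score differences. This defines $R$, and $Rw=\lambda w$. The conditions for following the sequence are finitely many strict linear inequalities, so they hold in an open cone around $w$.

Write a state in this cone as $c(w+h)$, with $h$ in the $R$-invariant complement of $w$. In a suitable norm, $R/\lambda$ contracts this complement by a factor $\gamma<1$. If $h$ is small, all iterates remain in the cone, and the $n$th stay of round $m$ has length $c\lambda^m(t_n+O(|h|\gamma^m))$. Summing these lengths shows that a path starting near the polygon remains near it and approaches it.

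Under a small change of the payoffs, $R$ and its simple dominant eigenvalue and eigenvector change continuously. The strict inequalities are preserved, so the argument still applies. Finally, suppose that actions are added that are strictly suboptimal along the polygon. From a nearby initial point, play restricted to the old actions keeps the beliefs near the polygon, by the same estimate. So the new actions are never best responses, and the restricted path is a CFP path of the larger game. \qed

\section{Proof of Lemma \ref{lem:reduce}}\label{app:reduce}

Suppose that column $3$ is played for a finite total time, so that $y_3\to0$. In the time $\tau=\log t$, the path $z=(x,y)$ is Lipschitz. For almost every $\tau$, the vectors $\alpha=x+\dot x$ and $\beta=y+\dot y$ are best responses to $y$ and $x$.

The mixed best response correspondences have closed graphs and convex values. So for any $\tau_n\to\infty$, a subsequence of $z(\tau_n+\cdot)$ converges locally uniformly on $\mathbb R$ to a curve with the same best response property and with $y_3\equiv0$. Call such a curve a \emph{limit solution}.

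Put $\eta=y_1$, $\phi_i=b_{i1}-b_{i2}\ne0$ and $v=\sum_i\phi_ix_i$. Let $E$ be the finite set consisting of $0$, $1$ and those $\eta$ for which A has several best responses to $(\eta,1-\eta,0)$. Let $\Phi$ be a continuous function on $[0,1]$ with $\Phi'(\eta)=\phi_i$ off $E$, where $i$ is A's best response. Define
\[
W=\max(v,0)-\eta v\ \ge0,\qquad V=W-\Phi(\eta).
\]

Along a limit solution, $\beta_1=1$ when $v>0$, and $\beta_1=0$ when $v<0$. So $W=\dot\eta v$. Almost everywhere, $\dot v=0$ on $\{v=0\}$ and $\dot\eta=0$ on $\{\eta\in E\}$. Using $\dot v=\phi\cdot\alpha-v$, we obtain almost everywhere
\[
\dot V=(\beta_1-\eta)\dot v-\dot\eta v-\dot\eta\,(\phi\cdot\alpha)=-2\dot\eta v=-2W .
\]

Suppose that $V$ is constant on an interval of a limit solution. Then $W=0$ there, so $\Phi(\eta)$ is constant, and hence $\eta$ is constant. Moreover $\eta\in E$, since otherwise $v\equiv0$ while $\dot v=\phi_i\ne0$. The constant value of $V$ therefore lies in the finite set $-\Phi(E)$.

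We claim that $V$ converges along the original path. If not, choose $c<c'$ strictly between its lower and upper limits, with $c\notin-\Phi(E)$. There are intervals $[\tau_n,\tau_n']$, with $\tau_n\to\infty$, on which $V$ goes from $c$ to $c'$ without falling below $c$. Their lengths are bounded away from zero, because $V$ is Lipschitz along the path. We obtain a limit solution with $V(0)=c$ and $V\ge c$ on an interval $[0,\delta]$. Since $V$ is nonincreasing on limit solutions, it equals $c$ on this interval, a contradiction.

Thus $V$ is constant on every limit solution, and so is $y$. Then $y=\beta$ is a best response to $x(0)$. Also $x(0)=\int_{-\infty}^0e^{\tau}\alpha(\tau)\,d\tau$ is a best response to $y$. So every limit point of the path is an NE. The limit set is connected and there are finitely many NEs, so the path converges. \qed

\end{document}
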